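# Tight Bounds on the Stability of Competitive Data Exchange with Subadditive Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data exchange among competing firms in the model of Tang, Song, Ray Chaudhury, and Mehta. A firm's market share is proportional to an increasing function $g$ of its accuracy, there are no side payments, and a deviating coalition expects the other firms to pool their data. The core may be empty. When all datasets are interchangeable, the best approximation factor is known and is below $2$. We ask: *how stable can an exchange be when datasets differ, but have diminishing returns?*

We answer this for accuracy functions that are monotone, continuous, subadditive, and positive under full exchange. Let $G_2$ and $G_3$ be the largest factors by which $g$ grows when accuracy doubles and triples. (i) For every $g$, the optimal factor over all numbers of firms is $\Theta(\max\{G_2^{1/2},G_3^{1/3}\})$. (ii) As customers become more sensitive, it is $(1+o(1))\,3^{r/3}$ for $g(p)=p^r$, and $(1+o(1))\,e^{\kappa/4}$ for $g(p)=e^{\kappa p}-1$ on $[0,1]$. (iii) For submodular accuracy and $g(p)=p^r$, it falls to $(1+o(1))\,r/(2\ln r)$. All three lower bounds hold with identical firms. The matching upper bounds allow every firm its own accuracy function.

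## 1 Introduction

Firms that serve the same customers are natural partners for a data exchange, because their records bear on the same prediction task. They are also uneasy partners, because improving a rival's model moves customers to that rival. Tang, Song, Ray Chaudhury, and Mehta [1] modeled this situation as a cooperative game with externalities. They proved that a core-stable exchange exists when every customer buys from a most accurate firm. When market shares are instead proportional to a function $g$ of accuracy, they showed that the core can be empty. They then studied the $\beta$-core, in which no coalition can multiply the share of each of its members by more than $\beta$.

**Stability with Heterogeneous Data.** The formula for the optimal $\beta$ in [1, Theorem 2] covers symmetric markets, where it does not matter whose data a firm receives. It stays below $2$ for every $g$ and every number of firms. Its limiting values lead the authors to suggest that a constant factor is generally achievable.

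In most markets, however, datasets overlap unevenly, and it does matter who supplies them. Some restriction is then needed, since complementary datasets can force a factor of $\sqrt n/2$ with $n$ firms (Remark 3). The standard restriction is diminishing returns: two collections of data are worth no more together than apart. This leads to our question:

> *Do diminishing returns guarantee an approximation factor independent of the number of firms, and if so, what is the best one?*

### 1.1 Our Contributions

We consider monotone continuous accuracy functions that are positive under full exchange. Let $\beta_{\rm SA}(g)$ be the best factor that can be guaranteed in all subadditive markets with demand $g$, whatever their size. Let $\beta_{\rm SM}(g)$ be the same for submodular markets.

**Customer Sensitivity.** The answer depends on two numbers only. For an integer $t\ge1$, define
$$G_t=\sup_{p>0}\frac{g(p)}{g(p/t)},\qquad \Gamma=\max\{G_2^{1/2},\,G_3^{1/3}\},$$
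where $p$ ranges over the domain of $g$.

**Our Findings.**

- For every $g$, we have $\Gamma/3\le\beta_{\rm SA}(g)\le12\Gamma$ (Theorem 1). A constant factor therefore exists exactly when $G_2<\infty$.

- For the two standard demand families, we find the leading constant (Theorem 2). Power demand $p^r$ gives $(1+o(1))3^{r/3}$. Logit demand $e^{\kappa p}-1$ on $[0,1]$ gives $(1+o(1))e^{\kappa/4}$. The extremal markets are built from projective three-spaces in the first case and projective planes in the second.

- Submodularity improves the dependence on $r$ exponentially, but does not remove it: $\beta_{\rm SM}(p^r)=(1+o(1))\,r/(2\ln r)$ (Theorem 3). The lower bound already holds when accuracy counts distinct records.

Thus the guarantee deteriorates without bound as customers approach full rationality, although fully rational customers always admit an exact core [1, Theorem 1]. Our upper bounds are existence results. We make no claim about computing the stable exchange or about the accuracy it delivers.

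### 1.2 Further Related Work

**Data exchange.** Core stability without externalities is studied in [2, 3, 4]. Tsoy and Konstantinov [5] study coalitions of competitors whose costs depend on the number of pooled samples. Colin-Mourre, Garrido-Lucero, and Loiseau [6] use power demand with interchangeable samples and study efficiency and strategyproofness. We know of no earlier bound for general subadditive or submodular accuracy in the model of [1].

**Approximate cores.** Bachrach et al. [7] used linear programming duality and projective planes to show that superadditive games with transferable utility have worst-case factor $\Theta(\sqrt n)$. We borrow both ideas. Anshelevich and Sekar [8] study approximate cores for subadditive projects, with transfers and without externalities. The absence of transfers is essential to our upper bound (Remark 2).

**Subadditive functions.** Set-cover functions on hyperplanes are a standard example separating subadditive from fractionally subadditive valuations [9]. Dütting, Kesselheim, and Lucier [10] dualize to random sets with small marginals and then intersect independent samples. Our upper bound starts the same way. Multiply intersecting families are also used to prove subadditive concentration in [11]. Composing intersecting families, and forming one from a block together with a transversal, are classical constructions; see [12].

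## 2 Preliminaries

Let $N$ be a set of $n$ firms. An *exchange* is a matrix $\mathbf x\in[0,1]^{N\times N}$ whose row $\mathbf x_i$ is the bundle of data available to firm $i$. Accuracies lie in an interval $I$, which is $[0,1]$ or $[0,\infty)$.

**Definition 1 (Market).** A *demand* is a continuous strictly increasing function $g:I\to[0,\infty)$ with $g(0)=0$. A *market* consists of a demand and continuous nondecreasing functions $P_i:[0,1]^N\to I$ with $P_i(\mathbf 1)>0$. Firm $i$ has *weight* $g(P_i(\mathbf x_i))$. Its *share* $u_i(\mathbf x)$ is its weight divided by the total weight, or $1/n$ if the total is zero.

**Definition 2 ($\beta$-core [1]).** In a *deviation* of a nonempty set $S\subseteq N$, the members of $S$ choose any bundles supported on $S$, and every other firm receives $\mathbf 1_{N\setminus S}$. The deviation *$\beta$-blocks* $\mathbf x$ if each $i\in S$ obtains a share greater than $\beta u_i(\mathbf x)$. An exchange that no deviation $\beta$-blocks is a *$\beta$-core*.

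For $T\subseteq N$, write
$$P_i(T)=P_i(\mathbf 1_T),\qquad f_i(T)=g(P_i(T)),\qquad F(T)=\sum_{i\in T}f_i(T).$$
When $S$ deviates, the outsiders have total weight $F(N\setminus S)$. By continuity, each member $i$ can be given any weight in $[f_i(\emptyset),f_i(S)]$, independently of the other members. For a vector $z$, we write $z(T)=\sum_{i\in T}z_i$.

**Definition 3 (Diminishing returns).** A market is *subadditive* if $P_i(T\cup T')\le P_i(T)+P_i(T')$ for all $i,T,T'$. It is *submodular* if every set function $P_i$ is submodular. We define $\beta_{\rm SA}(g)$ as the infimum of those $\beta\ge1$ for which every subadditive market with demand $g$ has a $\beta$-core, and $\beta_{\rm SM}(g)$ likewise.

These conditions concern whole datasets only, and they allow $P_i(\emptyset)>0$. Our constructions specify only set functions. Any continuous monotone extension to fractional bundles will do, such as the multilinear extension or the concave closure.

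The numbers $G_t$ are nondecreasing in $t$ and satisfy $G_{st}\le G_sG_t$. Every $\ell\ge2$ can be written as $2a+3b$ with integers $a,b\geq 0$, and then $\ell\le2^a3^b$. Since also $G_1=1$, we have
$$G_\ell\le\Gamma^\ell\quad\text{for all }\ell\ge1. \tag{1}$$
Moreover $G_3\le G_2^2$, so $\Gamma$ is finite exactly when $G_2$ is.

## 3 Subadditive Market: Lower Bounds

This section and the next prove the following two theorems, for markets as in Definition 1.

**Theorem 1.** *For every demand $g$, we have $\Gamma/3\le\beta_{\rm SA}(g)\le12\Gamma$.*

**Theorem 2.** *For $g(p)=p^r$ and $r\to\infty$, we have $\beta_{\rm SA}(g)=(1+o(1))\,3^{r/3}$. For $g(p)=e^{\kappa p}-1$ on $I=[0,1]$ and $\kappa\to\infty$, we have $\beta_{\rm SA}(g)=(1+o(1))\,e^{\kappa/4}$.*

In both theorems, the lower bounds use markets in which all firms have the same accuracy function.

The idea is to have many small coalitions, each of which can make itself $t$ times as accurate as the outsiders. We can arrange this whenever any $t$ of the coalitions intersect. A larger $t$ gives a larger advantage, but requires more outsiders, whose weights add up. Balancing the two effects gives $G_t^{1/t}$, which by (1) is largest at $t=2$ or $t=3$.

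**When a coalition blocks.** A coalition blocks if its current share is small and none of its members is too expensive to satisfy.

**Lemma 1.** *Suppose $P_i(\emptyset)=0$ for all $i$. Let $S\neq\emptyset$ and $w,R>0$ satisfy $f_i(S)\ge w$ for $i\in S$ and $f_j(N\setminus S)\le w/R$ for $j\notin S$. Let $u=u(\mathbf x)$. Then $S$ can $\beta$-block $\mathbf x$ whenever*
$$\beta\Big(u(S)+\frac nR\max_{i\in S}u_i\Big)<1.$$

*Proof.* Let $m=\max_{i\in S}u_i$ and $\delta>0$. Give member $i$ the weight $w(u_i+\delta)/(m+\delta)$. Its share is at least
$$\frac{u_i+\delta}{u(S)+n\delta+n(m+\delta)/R}.$$
For small $\delta$, the denominator is below $1/\beta$. ∎

**Markets from intersecting families.** Call a family $\mathcal H$ of subsets of $N$ *$t$-wise intersecting* if any $t$ members, not necessarily distinct, have a common element.

**Lemma 2.** *Let $t\ge2$, let $\mathcal H$ be $t$-wise intersecting with $\bigcap\mathcal H=\emptyset$, and let $0<p\in I$. There is a subadditive market with identical firms in which every $H\in\mathcal H$ satisfies the hypotheses of Lemma 1 with $w=g(p)$ and $R=g(p)/g(p/t)$.*

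*Proof.* Let $\operatorname{cov}(T)$ be the least number of sets $N\setminus H$, with $H\in\mathcal H$, whose union contains $T$. Give every firm the accuracy
$$P(T)=\frac pt\min\{t,\operatorname{cov}(T)\}.$$
This function is monotone and subadditive, with $P(\emptyset)=0$ and $P(N\setminus H)\le p/t$. If $t-1$ complements covered some $H\in\mathcal H$, then $t$ members of $\mathcal H$ would have empty intersection. Hence $P(H)=p$. ∎

**Example 1 (Seven firms).** Let $\mathcal H$ be the lines of the Fano plane, with $t=2$ and $g(p)=p^r$. In any exchange, some line has total share at most $3/7$. By Lemma 1, there is no $\beta$-core for $\beta<7/(3+21\cdot2^{-r})$. At $r=6$ this exceeds $2$, and hence exceeds the threshold of every symmetric market.

**Projective spaces.** For a prime $q$, the projective space $\mathrm{PG}(t,q)$ has $1+q+\dots+q^t\le2q^t$ points, and any $t$ of its hyperplanes meet. Exactly $q^t$ hyperplanes miss a given point $v$, and every other point lies on $q^{t-1}$ of them. Thus:

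> $(\ast)$ A uniformly random hyperplane missing $v$ contains each other point with probability $1/q$.

**Proposition 1.** *For every demand $g$, we have $\beta_{\rm SA}(g)\ge\Gamma/3$.*

*Proof.* Fix $t\in\{2,3\}$ and $0<p\in I$, and put $R=g(p)/g(p/t)$. It suffices to show $\beta_{\rm SA}(g)\ge R^{1/t}/3$, so we may assume $R^{1/t}\ge2$. By Bertrand's postulate, there is a prime $q=sR^{1/t}$ with $s\in[1/2,1]$.

Apply Lemma 2 to the hyperplanes of $\mathrm{PG}(t,q)$. By $(\ast)$, every exchange has a hyperplane $H$ with $u(H)\le1/q$. Since $\max_{i\in H}u_i\le u(H)$, Lemma 1 excludes every $\beta$ below
$$\frac{q}{1+2q^t/R}\ \ge\ \frac{s}{1+2s^2}\,R^{1/t}\ \ge\ \frac{R^{1/t}}3.\qquad∎$$

**Reaching the leading constant.** This construction loses a constant factor for a specific reason. Shares spread evenly over a projective line make both terms in Lemma 1 large at once. We separate the two terms by composing many projective spaces.

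Fix primes $q_1,\dots,q_d$ and let $N=\prod_k\mathrm{PG}(t,q_k)$. Define *towers* recursively. For $d=0$, the set $N$ is a single point, and it is the only tower. For $d\ge1$, a tower is a set
$$\bigcup_{v\in H}\{v\}\times T_v,$$
where $H$ is a hyperplane of the first factor and each $T_v$ is a tower in the product of the other factors. By induction, towers are $t$-wise intersecting. For $d\ge1$, no firm lies in all of them.

Put $Q=\prod_kq_k$ and $Q^+=\prod_k(q_k+1)$. Write $b_T$ for the restriction of a vector $b$ to $T$.

**Lemma 3.** *For all nonnegative vectors $a,b$ on $N$, some tower $T$ satisfies*
$$Q\,a(T)+Q^+\|b_T\|_2\le a(N)+b(N).$$

We apply this with $a$ holding the small shares and $b$ the large ones. When $Q^+\gg Q$, the small shares contribute little to the maximum in Lemma 1, and the large shares contribute little to the sum. This gives the following bound. Both proofs are in Appendix A.

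**Proposition 2.** *As $\Gamma\to\infty$, we have $\beta_{\rm SA}(g)\ge(1-o(1))\Gamma$, uniformly in $g$.*

**Remark 1.** The constructions do not depend on a firm being able to discard its own data. In Lemma 2, firm $i$ may instead apply the formula to $T\setminus\{i\}$, using only those $H$ that miss $i$. The firms are then no longer identical, but $P_i$ ignores coordinate $i$ and the hypotheses of Lemma 1 still hold.

**Remark 2 (Side payments).** Take $g(p)=p$ and the hyperplane market with $t=q$. A hyperplane has at least $q^{t-1}$ members of weight $p$, and faces $q^t$ outsiders of weight $p/q$. It can therefore capture half the market. Yet under any division of the market, some hyperplane holds at most $1/q$. If deviators could redistribute revenue freely, the factor would be at least $q/2=\Omega(\log n/\log\log n)$. Without transfers it is below $18$ by Theorem 1, and with equal splitting an exact core exists [1, Theorem 3].

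## 4 Subadditive Market: Upper Bounds

We build a stable exchange from two kinds of claims on the market. The first comes from an ordering of the firms, and ensures that any coalition able to pay its members produces little total weight. The second comes from a linear program, and deters the coalitions that remain. Lemmas 4 and 5 hold in every market.

**Claims from an ordering.** Given an ordering of $N$, let $N_i$ consist of $i$ and the firms before it. Define
$$D=\min_{\text{orderings}}\ \sum_{i\in N}f_i(N_i).$$
The last firm contributes $f_i(N)>0$, so $D>0$.

**Lemma 4.** *Let $\rho>0$ and $z\ge0$ satisfy $z(S)+F(N\setminus S)/\rho\ge1$ for all nonempty $S$. Then a $\beta$-core exists for $\beta=1+z(N)+D/\rho$.*

*Proof.* Fix an optimal ordering and put $y_i=z_i+f_i(N_i)/\rho$, so that $\beta=1+y(N)$.

*No deviation gives every member $i$ a share $s_i>y_i$.* Suppose a deviation of $S$ does, and let $W$ be its total weight. If $W=0$, then $F(N\setminus S)=0$. This gives $s(S)>z(S)\ge1$, which is impossible.

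If $W>0$, let $i$ be the last member of $S$ in the ordering. Since $S\subseteq N_i$,
$$f_i(N_i)/W\ge s_i>f_i(N_i)/\rho,$$
and so $W<\rho$. This gives the contradiction
$$1=s(S)+F(N\setminus S)/W>z(S)+F(N\setminus S)/\rho\ge1.$$

*Choosing the exchange.* Let $b=\sum_if_i(\emptyset)$. If $b=0$, give firm $i$ the weight $\delta y_i$. This is feasible for small $\delta>0$, because $f_i(N)>0$. The constraint for $S=N$ gives $y(N)\ge1$, so $\beta u_i=\beta y_i/y(N)\ge y_i$ for every $i$. By the first part, no deviation $\beta$-blocks.

If $b>0$, give firm $i$ the weight $\min\{f_i(N),\,f_i(\emptyset)+by_i\}$. The total is at most $\beta b$. A firm with weight $f_i(N)$ has $\beta u_i\ge f_i(N)/b$. It cannot exceed this share in any deviation, since the total weight is always at least $b$. Every other firm has $\beta u_i\ge y_i$, and the first part applies again. ∎

**Claims from a linear program.** Call a random set $\mathbf S\subseteq N$ *$\varepsilon$-spread* if $\Pr[i\in\mathbf S]\le\varepsilon$ for every $i$.

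**Lemma 5.** *Let $A>1$. Suppose that $D\le h(\varepsilon)\,\mathbb E F(N\setminus\mathbf S)$ for every $0<\varepsilon\le1/A$ and every $\varepsilon$-spread $\mathbf S$, where $h$ is positive and finite. Then for every $c>0$, a $\beta$-core exists for*
$$\beta=1+c+\max\Big\{A,\ \sup_{X\ge A}X\Big(1-\frac{c}{h(1/X)}\Big)\Big\}.$$

*Proof.* Set $\rho=D/c$ and minimize $z(N)$ subject to the constraints of Lemma 4. The dual program is
$$\max\ \sum_{S\ne\emptyset}\lambda_S\Big(1-\frac{F(N\setminus S)}\rho\Big)\quad\text{subject to}\quad\sum_{S\ni i}\lambda_S\le1\ \ (i\in N),\quad\lambda\ge0.$$
Let $X=\sum_S\lambda_S$. If $X\le A$, the objective is at most $A$. Otherwise, $\lambda/X$ is the law of a $(1/X)$-spread set, so the objective is at most $X(1-c/h(1/X))$. Strong duality and Lemma 4 finish the proof. ∎

**Finding a good ordering.** Subadditivity enters only at this step. Let $K_\ell$ be finite numbers such that
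$$g(p)\le\frac{K_\ell}{\ell}\sum_{k=1}^\ell g(p_k)\quad\text{whenever }p,p_1,\dots,p_\ell\in I\text{ and }p\le\sum_kp_k. \tag{2}$$
We have $g(p)\le G_\ell\,g(p/\ell)$, and $p/\ell$ is at most the average of the $p_k$. So we may always take $K_\ell=\ell G_\ell$. If $g$ is convex, we may take $K_\ell=G_\ell$.

**Lemma 6.** *In a subadditive market, every $\varepsilon$-spread set $\mathbf S$ with $0<\varepsilon\le1/8$ satisfies $D\le h(\varepsilon)\,\mathbb EF(N\setminus\mathbf S)$, where*
$$h(\varepsilon)=\frac1{1-\varepsilon}\sum_{\ell\ge1}K_\ell\,\varepsilon^{\ell-1}\big(1+5^{\ell-1}\varepsilon\big).$$

The intuition is to sample $\mathbf S$ repeatedly and to place a firm late if it lies in many samples. Once the intersection of $\ell$ samples comes after firm $i$, the data in $N_i$ is covered by $\ell$ complements. The resulting cost is governed by $K_\ell$. Firm $i$ needs that many samples with probability about $\varepsilon^{\ell-1}$. The full proof is in Appendix B.

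**Proposition 3.** *If $\Gamma<\infty$, every subadditive market has a $12\Gamma$-core.*

*Proof.* Take $A=8\Gamma$ and $K_\ell=\ell G_\ell$. By (1), for $\varepsilon\le1/A$,
$$h(\varepsilon)\le\frac87\Big(\Gamma\sum_{\ell\ge1}\ell\,8^{1-\ell}+\frac18\sum_{\ell\ge1}\ell\,(5/8)^{\ell-1}\Big)=\frac{512}{343}\Gamma+\frac{64}{63}\le3\Gamma.$$
With $c=3\Gamma$, the supremum in Lemma 5 is nonpositive. Hence a $(1+11\Gamma)$-core exists. ∎

When one term of $h$ dominates, optimizing $c$ gives the leading constant (Appendix B).

**Proposition 4.** *Fix $t\in\{2,3\}$. Consider a sequence of convex demands with $\Gamma=G_t^{1/t}\to\infty$ and $\sup_{\ell\ne t}G_\ell^{1/\ell}=o(\Gamma)$. Then $\beta_{\rm SA}(g)\le(1+o(1))\Gamma$.*

*Proof of Theorems 1 and 2.* Theorem 1 is Propositions 1 and 3. For Theorem 2, we combine Propositions 2 and 4.

For $g(p)=p^r$, we have $G_\ell^{1/\ell}=\ell^{r/\ell}$. This equals $3^{r/3}$ at $\ell=3$ and is at most $2^{r/2}=o(3^{r/3})$ otherwise.

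For $g(p)=e^{\kappa p}-1$ on $[0,1]$, we have $G_\ell=\sum_{k=0}^{\ell-1}e^{k\kappa/\ell}$. Thus $G_2^{1/2}=(1+o(1))e^{\kappa/4}$. For $\ell\ge3$,
$$G_\ell^{1/\ell}\le2e^{\kappa(\ell-1)/\ell^2}\le2e^{2\kappa/9}=o(e^{\kappa/4}).\qquad∎$$

## 5 Submodular Market

Under submodularity, a spread coalition can remove only a small fraction of a typical outsider's accuracy. Customers must be very sensitive for such a loss to matter.

**Theorem 3.** *For $g(p)=p^r$ and $r\to\infty$, we have $\beta_{\rm SM}(g)=(1+o(1))\dfrac{r}{2\ln r}$. The lower bound holds with identical firms whose accuracy is the fraction of distinct records they receive.*

*Proof.* **Lower bound.** Take $m=\lfloor r/(2\ln r)\rfloor$ groups of $k=\lceil r\rceil$ firms. Each group has its own record, held by all its members. Let $P(T)$ be the fraction of groups that meet $T$.

Given an exchange, let $S$ consist of the group with the least total share, together with a member of least share from each other group. Then
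$$u(S)\le\frac1m+\frac1k,\qquad P(S)=1,\qquad P(N\setminus S)\le1-\frac1m.$$
Since $(1-1/m)^{-r}\ge e^{r/m}\ge r^2$, Lemma 1 applies with $R=r^2$. It excludes every $\beta$ below
$$\Big(\frac1m+\frac1k\Big)^{-1}\Big(1+\frac{mk}{r^2}\Big)^{-1}=(1-o(1))\,m.$$

**Upper bound.** Number the firms $1,\dots,n$, and define
$$a_{ij}=\frac{P_i(\{1,\dots,j\})-P_i(\{1,\dots,j-1\})}{P_i(N)}.$$
These numbers are nonnegative and $a_i(N)\le1$. Submodularity gives $P_i(N\setminus S)\ge P_i(N)(1-a_i(S))$ for every $S$.

Let $\mathbf S$ be $\varepsilon$-spread with $\varepsilon<1/2$, and put $\delta=\varepsilon/(1-\varepsilon)$. Then $\mathbb E[a_i(\mathbf S)\mid i\notin\mathbf S]\le\delta$. For $r\ge1$, Jensen's inequality gives
$$\mathbb EF(N\setminus\mathbf S)\ge(1-\varepsilon)(1-\delta)^rF(N).$$
Placing the members of $\mathbf S$ last in the ordering shows that
$$D\le\mathbb EF(N\setminus\mathbf S)+\varepsilon F(N)\le\big(1+\delta(1-\delta)^{-r}\big)\,\mathbb EF(N\setminus\mathbf S).$$

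Fix $\eta\in(0,1)$ and set
$$\delta_0=\frac{(2-\eta)\ln r}{r},\qquad A=1+\frac1{\delta_0},\qquad c=1+\delta_0(1-\delta_0)^{-r}.$$
If $\varepsilon\le1/A$, then $\delta\le\delta_0$. So Lemma 5 applies with the constant function $h=c$, and gives a $(1+c+A)$-core. Since $c=O(r^{1-\eta}\ln r)$, this factor is $(1+o(1))\,r/((2-\eta)\ln r)$. Finally, let $\eta\to0$. ∎

**Remark 3 (Complementary data).** Keep the groups, but take $m=k=\sqrt n$. Let $P(T)$ be $1$ if $T$ meets every group and $0$ otherwise. This is a capped version of the Leontief accuracy in the experiments of [1]. The same coalition $S$ leaves the outsiders with weight zero. Hence, for every $g$, there is no $\beta$-core with $\beta<\sqrt n/2$, and subadditivity cannot be dropped from Theorem 1.

## References

[1] Y. B. Tang, J. Song, B. Ray Chaudhury, and R. Mehta. The stability of data exchange in competitive markets. arXiv:2611.01468, 2026.

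[2] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala, and G. S. Sankar. Data exchange markets via utility balancing. arXiv:2401.13053, 2024.

[3] H. Akrami, B. Ray Chaudhury, J. Garg, and A. Murhekar. On the theoretical foundations of data exchange economies. *EC*, 2025.

[4] J. Song, P. Kulkarni, P. Shahkar, and B. Ray Chaudhury. On the existence and complexity of core-stable data exchanges. *NeurIPS*, 2025. arXiv:2509.16450.

[5] N. Tsoy and N. Konstantinov. Strategic data sharing between competitors. arXiv:2305.16052, 2023.

[6] M. Colin-Mourre, F. Garrido-Lucero, and P. Loiseau. Pareto-optimal and strategyproof data-sharing between competitors. arXiv:2611.26108, 2026.

[7] Y. Bachrach, E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe, and J. S. Rosenschein. The cost of stability in coalitional games. *SAGT*, 2009. arXiv:0907.4385.

[8] E. Anshelevich and S. Sekar. Computing stable coalitions: Approximation algorithms for reward sharing. arXiv:1508.06781, 2015.

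[9] K. Bhawalkar and T. Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. *SODA*, 2011.

[10] P. Dütting, T. Kesselheim, and B. Lucier. An $O(\log\log m)$ prophet inequality for subadditive combinatorial auctions. arXiv:2004.09784, 2020.

[11] Constant-factor maximin share allocations over subadditive valuations. arXiv:2612.35816, 2026.

[12] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627, 1975.

## A Omitted Proofs in Section 3

**Proof of Lemma 3.** We use induction on $d$. For $d=0$, the two sides are equal.

Let $d\ge1$ and $q=q_1$. For each point $v$ of the first factor, apply the induction hypothesis to the fiber over $v$. This gives a tower $T_v$ in that fiber. Put
$$\alpha_v=\frac Qq\,a(T_v),\qquad\mu_v=\frac{Q^+}{q+1}\,\|b_{T_v}\|_2.$$
Summing the inductive bounds gives $\sum_v(\alpha_v+\mu_v)\le a(N)+b(N)$. It therefore suffices to find a hyperplane $H$ with
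$$q\,\alpha(H)+(q+1)\|\mu_H\|_2\le\sum_v(\alpha_v+\mu_v). \tag{3}$$

Let $v^*$ maximize $\mu_v$. Put $m=\mu_{v^*}$ and $\sigma=\frac1q\sum_{v\ne v^*}\mu_v$, so that $\sum_v\mu_v=m+q\sigma$. Choose $H$ uniformly among the hyperplanes missing $v^*$. By $(\ast)$,
$$q\,\mathbb E\,\alpha(H)\le\sum_v\alpha_v,\qquad\mathbb E\|\mu_H\|_2\le\mathbb E\,\mu(H)=\sigma,\qquad\mathbb E\|\mu_H\|_2^2\le m\sigma.$$
If $\sigma\le m$, the second bound gives $\mathbb E\|\mu_H\|_2\le(m+q\sigma)/(q+1)$. If $\sigma>m$, the third gives
$$\mathbb E\|\mu_H\|_2\le\sqrt{m\sigma}\le\frac{m+\sigma}2\le\frac{m+q\sigma}{q+1}.$$
So (3) holds in expectation, and hence for some $H$. ∎

**Proof of Proposition 2.** Fix $t\in\{2,3\}$ and $0<p\in I$, and let $R=g(p)/g(p/t)$. We show that $\beta_{\rm SA}(g)\ge(1-o(1))R^{1/t}$ as $R\to\infty$, with an error term depending only on $R$.

*Step 1: The bound for given primes.* Apply Lemma 2 to the towers, and suppose that
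$$Q^t\prod_k(1+q_k^{-2})\le R. \tag{4}$$
For $t\in\{2,3\}$, the space $\mathrm{PG}(t,q)$ has at most $(q+1)q^{t-1}(1+q^{-2})$ points. Thus (4) implies $n/R\le Q^+/Q$.

Let $\theta=\sqrt{Q/Q^+}$, and let $u$ be the share vector of any exchange. Write $u=a+b$, where $b$ retains the entries greater than $\theta/Q^+$ and $a$ retains the rest. Lemma 3 gives a tower $T$ with $Q\,a(T)+Q^+\|b_T\|_2\le1$. In particular, $\|b_T\|_2\le1/Q^+$. Therefore
$$b(T)\le\frac{Q^+}{\theta}\|b_T\|_2^2\le\frac1{\theta Q^+}=\frac\theta Q,\qquad\max_{i\in T}u_i\le\frac\theta{Q^+}+\|b_T\|_2.$$
Combining these bounds,
$$u(T)+\frac nR\max_{i\in T}u_i\le a(T)+\frac{Q^+}Q\|b_T\|_2+\frac{2\theta}Q\le\frac{1+2\theta}Q.$$
By Lemma 1, no $\beta$-core exists for $\beta<Q/(1+2\theta)$.

*Step 2: Choosing the primes.* Fix $\delta>0$. Over the primes, $\sum1/q$ diverges and $\sum1/q^2$ converges. We can therefore fix primes $q_2,\dots,q_d$ with
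$$\prod_{k\ge2}(1+q_k^{-1})\ge\delta^{-2},\qquad\prod_{k\ge2}(1+q_k^{-2})\le1+\delta.$$
The first condition gives $\theta\le\delta$.

Let $q_1$ be the largest prime for which $Q\le R^{1/t}/(1+\delta)$. For large $R$, we have $1+q_1^{-2}\le1+\delta$, so (4) holds. By the prime number theorem, $Q=(1-o(1))R^{1/t}/(1+\delta)$. Step 1 now yields
$$\beta_{\rm SA}(g)\ge\frac{(1-o(1))\,R^{1/t}}{(1+\delta)(1+2\delta)}.$$
Since $\delta$ is arbitrary, and $R^{1/t}$ can be taken arbitrarily close to $\Gamma$, the proposition follows. ∎

## B Omitted Proofs in Section 4

**Proof of Lemma 6.** Define $\psi_i=\mathbb E[f_i(N\setminus\mathbf S)\mid i\notin\mathbf S]$. Since $\Pr[i\notin\mathbf S]\ge1-\varepsilon$,
$$\sum_i\psi_i\le\frac{\mathbb EF(N\setminus\mathbf S)}{1-\varepsilon}. \tag{5}$$
Let $S_1,\dots,S_\ell$ be independent copies of $\mathbf S$, each conditioned to miss $i$. The complement of their intersection is the union of their complements. Subadditivity and (2) therefore give
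$$\mathbb Ef_i\Big(N\setminus\bigcap_{k\le\ell}S_k\Big)\le K_\ell\,\psi_i. \tag{6}$$

*Step 1: A random ordering.* Put $Z_0=N$. For each $\ell\ge1$, define two random sets, each from its own independent copies of $\mathbf S$:

- $M_\ell$ consists of the firms lying in at least $\ell$ of $2\ell-1$ copies.
- $Z_\ell$ consists of the firms lying in all of $\ell$ copies.

For every firm $i$,
$$\Pr[i\in Z_\ell]\le\varepsilon^\ell,\qquad\Pr[i\in M_\ell]\le\binom{2\ell-1}{\ell}\varepsilon^\ell\le4^{\ell-1}\varepsilon^\ell.$$
These bounds are summable. Almost surely, then, each firm has a last set containing it in the list
$$Z_0,\ M_1,\ Z_1,\ M_2,\ Z_2,\ \dots$$
Order the firms by the position of that set, breaking ties arbitrarily. If a set $Y$ appears in the list after the last set of firm $i$, then every member of $Y$ comes after $i$. Hence $N_i\subseteq N\setminus Y$.

*Step 2: Two estimates.* Fix $i$. Let $E_\ell$ be the event that $i$ lies in at least one of the copies defining $Z_\ell$, so that $\Pr[E_\ell]\le\ell\varepsilon$. Define
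$$V_\ell=f_i(N\setminus M_\ell)\,\mathbb 1[i\notin M_\ell],\qquad V'_\ell=f_i(N\setminus Z_\ell)\,\mathbb 1[\text{not }E_\ell].$$
By (6), $\mathbb EV'_\ell\le K_\ell\psi_i$.

The same bound holds for $V_\ell$. To see this, condition on which of the $2\ell-1$ copies contain $i$. If $i\notin M_\ell$, at least $\ell$ of them miss $i$. The first $\ell$ such copies are conditionally independent, and each has the law of $\mathbf S$ given $i\notin\mathbf S$. Their intersection lies in $M_\ell$, so (6) applies.

*Step 3: The cost of firm $i$.* Suppose the last set of $i$ is $Z_\ell$. Then $f_i(N_i)\le V_{\ell+1}$. Suppose instead that it is $M_\ell$. Then $f_i(N_i)\le V'_\ell$ if $E_\ell$ fails, and $f_i(N_i)\le V_{\ell+1}$ in any case. Consequently,
$$f_i(N_i)\le\sum_{\ell\ge0}\mathbb 1[i\in Z_\ell]\,V_{\ell+1}+\sum_{\ell\ge1}\mathbb 1[i\in M_\ell]\,\big(V'_\ell+\mathbb 1[E_\ell]\,V_{\ell+1}\big).$$
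The factors in each product depend on different copies of $\mathbf S$, so they are independent. Taking expectations and collecting the terms in $K_\ell$ gives
$$\mathbb Ef_i(N_i)\le\psi_i\sum_{\ell\ge1}K_\ell\,\varepsilon^{\ell-1}\Big(1+\big(4^{\ell-1}+(\ell-1)4^{\ell-2}\big)\varepsilon\Big).$$
By the binomial theorem, $4^{\ell-1}+(\ell-1)4^{\ell-2}\le5^{\ell-1}$. Now sum over $i$ and use (5). Since $D$ is at most the expected cost of the random ordering, the lemma follows. ∎

**Proof of Proposition 4.** Let $\gamma=\sup_{\ell\ne t}G_\ell^{1/\ell}$, so that $\gamma=o(\Gamma)$. Take $K_\ell=G_\ell$ and $A=\Gamma/2$. For large $\Gamma$, Lemma 6 applies to every $\varepsilon\le1/A$.

The terms of the sum in $h(\varepsilon)$ with $\ell\ne t$ total at most
$$2\gamma\sum_{\ell\ge1}(5\gamma\varepsilon)^{\ell-1}=o(\Gamma).$$
Also $\Gamma^t\varepsilon^{t-1}\le4\Gamma$, so the factors $1+5^{t-1}\varepsilon$ and $1/(1-\varepsilon)$ change the remaining term by $O(1)$. Hence there is $\eta=o(1)$, independent of $\varepsilon$, such that
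$$h(\varepsilon)\le\Gamma^t\varepsilon^{t-1}+\eta\Gamma.$$

Set $c=\Gamma/t$ and write $X=s\Gamma$. Then
$$X\Big(1-\frac c{h(1/X)}\Big)\le\Gamma s\Big(1-\frac1{t\,(s^{1-t}+\eta)}\Big).$$
If $s\ge3$ and $\eta\le1/12$, then $s^{1-t}+\eta\le1/t$, so the right side is nonpositive. If $s\le3$, then $s^{t-1}\le9$ and $s^t/t\le9$, so the right side is at most
$$\Gamma\Big(s-\frac{s^t}{t(1+9\eta)}\Big)\le\Gamma\Big(s-\frac{s^t}t+81\eta\Big)\le\Gamma\Big(1-\frac1t+81\eta\Big).$$
Finally, $A\le(1-1/t)\Gamma$. Lemma 5 therefore gives a $\beta$-core with $\beta\le1+(1+81\eta)\Gamma$. ∎
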